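# Optimal Conservatism of Mode-Detectability Tests for an Integrator under Unknown Lipschitz Attack Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how sharp an a priori condition for mode-detectability can be when the attack is an unknown Lipschitz function of the state. We study a two-mode integrator on $\mathbb R^n$ with bounded noise, a measured state and one attacked sensor. Its known reference and probing signals are eventually periodic, with transient plus period equal to $P$. For $n\ge2$, a closed-form test locates the largest tolerable Lipschitz constant within a factor $44\sqrt n\,P^{2/n}$. This order is optimal: whatever its running time, no terminating test has a computable guarantee of smaller order. Within the range of the closed-form test, the false mode is eliminated in $2P$ steps. If that range is enlarged to any computable guarantee of smaller order, the elimination time has no computable bound. For $n=1$ with exact measurements, mode-detectability is decidable.

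## I. Introduction

A monitor for a cyber-physical system may have to identify a hidden mode from corrupted measurements. When the corruption follows a fixed feedback policy, the monitor has an advantage, since the attacker must inject similar values at similar states. Khajenejad, Jin and Yong [1] exploit this with a bank of interval observers that learn a Lipschitz policy and discard inconsistent modes. They ask for conditions under which every false mode is eventually discarded [1, Problem 1(iii)], and propose one based on instability of the attacked plant. It is natural to ask how close to necessary such a condition can be made.

*Literature review.* For noise-free linear plants with unconstrained attacks, undetectable attacks are characterized by invariant zeros [2]. With bounded noise, sufficient conditions for mode-detectability appear in [3]. For switched affine models, detectability within a *given* horizon can be checked by mixed-integer programming [4], [5]. Increasing the horizon finds a certificate when one exists, but does not terminate otherwise. The Lipschitz envelopes used in [1] come from set-membership identification [6] and data-driven model invalidation [7]. We know of no earlier approximation guarantee or lower bound for mode-detectability under a Lipschitz policy.

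Undecidability is known for piecewise linear dynamics [8] and for linear reachability with nonconvex control sets [9]. In those results, the nonconvexity is part of the given model. Here the plant is a fixed integrator and the noise sets are boxes. Our reduction starts from the domino problem [10]. Checking a tiling along a single path is an idea from domino snake problems [11]–[13], and encoding matching rules by interlocking shapes goes back to [14]. The additional work here is to enforce these rules under accumulating real-valued noise, and to obtain the optimal gap.

*Contributions.* For the integrator of Section III, we prove the following.

1. For $n\ge2$, a test that inspects pairs of time steps is conservative by a factor of at most $44\sqrt nP^{2/n}$, relative to the best possible observer (Theorem 1).
2. For each $n\ge2$, every computable guarantee of a terminating test is $\Omega(P^{2/n})$. The same threshold governs computable bounds on the detection time (Theorem 2).
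3. For $n=1$ without measurement noise, an exact test exists (Theorem 3).

The lower bound applies to any test for a class of plants containing this integrator, including the class defined by Assumptions 1–3 of [1]. It uses an unbounded state space and reference amplitudes that grow with $P$. The upper bound is specific to the integrator.

## II. Preliminaries

*Notation.* The Euclidean, maximum and sum norms are $\|\cdot\|$, $|\cdot|_\infty$ and $|\cdot|_1$. The vectors $e_1,e_2$ are the first two unit vectors, $\mathbf 1$ is the all-ones vector, and $a_+\triangleq\max(a,0)$. For $n\ge2$, we identify $\mathbb Z^2$ with $\mathbb Ze_1+\mathbb Ze_2\subset\mathbb R^n$.

A *Wang tile* is a unit square with colored edges. A finite nonempty set $\mathcal T$ of tiles *tiles* a set of lattice cells if one can place a translated tile on each cell so that colors agree on shared edges.

**Proposition 1 (Domino Problem [10]).** *No algorithm decides whether $\mathcal T$ tiles $\mathbb Z^2$.*

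By König's lemma, a set that does not tile $\mathbb Z^2$ fails to tile some finite square.

**Proposition 2 (Lipschitz Extension [15]).** *A real $L$-Lipschitz function on a subset of $\mathbb R^n$ has an $L$-Lipschitz extension to $\mathbb R^n$.*

**Proposition 3 (Tarski [16]).** *The first-order theory of the ordered field of real numbers is decidable.*

## III. Problem Statement

***System Assumptions.*** Fix $n\ge1$ and a rational $\bar v\in[0,1]$. Consider

$$
x_{k+1}=x_k+u_k+w_k,\qquad
\begin{bmatrix}y^x_k\\ y^d_k\end{bmatrix}=\begin{bmatrix}x_k\\ q\,b_k+d_k\end{bmatrix}+v_k,\qquad d_k=\mu^q(x_k),\tag{1}
$$

where $x_k\in\mathbb R^n$, $|w_k|_\infty\le1$ and $|v_k|_\infty\le\bar v$. The hidden mode $q\in\{0,1\}$ is constant. It indicates whether a known probing signal $b_k$ reaches the last sensor. The policy $\mu^q:\mathbb R^n\to\mathbb R$ is unknown and $L$-Lipschitz in the Euclidean norm, with $L$ known.

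The input follows a known reference $r_k$, that is, $x_0=r_0$ and $u_k=r_{k+1}-r_k$. Hence $x_k=r_k+\xi_k$, where $\xi$ is an arbitrary *drift*: a sequence with $\xi_0=0$ and $|\xi_{k+1}-\xi_k|_\infty\le1$.

**Definition 1 (Instance).** An instance consists of integers $\ell\ge0$ and $p\ge1$, and a rational sequence $(r_k,b_k)$ with $(r_{k+p},b_{k+p})=(r_k,b_k)$ for $k\ge\ell$. Its *length* is $P\triangleq\ell+p$. It is specified by $\ell$, $p$ and its first $P$ terms.

System (1) satisfies Assumptions 1–3 of [1]. Mode-matched estimation is immediate, since the measurements frame each coordinate of $x_k$ and $d_k$ in an interval of width $2\bar v$. The system does not satisfy the instability assumption of [1, Theorem 1], and we do not use that theorem. (As printed, its hypotheses allow identical modes, so it also needs a condition that separates the modes.)

**Definition 2 (Mode-Detectability and Margin).** An *observer* is any causal map from outputs to sets of modes, and may depend on the instance and on $L$. It is *sound* if it never excludes the true mode. System (1) is *$K$-detectable* if some sound observer excludes the false mode at all times $k\ge K$, for both modes and all admissible policies and noises. It is *mode-detectable* if this holds for some $K$. The *margin* $L^\star$ is the supremum of the $L\ge0$ for which it is mode-detectable, with $\sup\emptyset=0$.

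Decreasing $L$ preserves mode-detectability. The system is therefore mode-detectable for $L<L^\star$ and not for $L>L^\star$.

**Definition 3 (Test and Conservatism).** A *test* is an algorithm that takes an instance and a rational $L>0$, always halts, and accepts only if (1) is mode-detectable. It has *conservatism* $\varphi$ if it accepts whenever $\varphi(P)L<L^\star$.

Any decidable sufficient condition for mode-detectability under a particular sound observer is a test in this sense.

**Problem 1.** *For System (1), find (i) the smallest order of conservatism that a test can guarantee, and (ii) how far $L$ must be below $L^\star$ for the detection time to have a computable bound.*

## IV. Proposed Observer and Test

### A. Pair Observer

The *pair observer* permanently eliminates mode $q$ as soon as two samples satisfy

$$
\big|(y^d_j-qb_j)-(y^d_k-qb_k)\big|>2\bar v+L\big(\|y^x_j-y^x_k\|+2\sqrt n\,\bar v\big).\tag{2}
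$$

This is the envelope consistency check underlying [1] and [7, Theorem 1 and (12)], applied to the entire history.

**Lemma 1 (Elimination and Masking).** *The pair observer is sound. Moreover:*

*(i) It eliminates the false mode by time $\max(j,k)$ if*
$$|b_j-b_k|>4\bar v+2L\big(\|x_j-x_k\|+2\sqrt n\,\bar v\big).\tag{3}$$

*(ii) System (1) is not mode-detectable if some drift satisfies*
$$|b_j-b_k|\le4\bar v+2L\|x_j-x_k\|\quad\text{for all }j,k.\tag{4}$$

*Proof.* The distances $\|y^x_j-y^x_k\|$ and $\|x_j-x_k\|$ differ by at most $2\sqrt n\bar v$. For the true mode, the left side of (2) is at most $2\bar v+L\|x_j-x_k\|$, which gives soundness. For the false mode, it is at least $|b_j-b_k|-2\bar v-L\|x_j-x_k\|$, which gives (i).

For (ii), let $\nu(x)\triangleq\inf_k(b_k+2\bar v+2L\|x-x_k\|)$. This function is $2L$-Lipschitz, and (4) gives $|\nu(x_k)-b_k|\le2\bar v$. Use the given drift in both modes, with $\mu^0=\nu/2$ and $\mu^1=-\nu/2$. Let the last sensor have noise $(-1)^q(b_k-\nu(x_k))/2$ and the other sensors have none. Both modes then output $(x_k,b_k/2)$ forever. ∎

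### B. A Closed-Form Test

Define

$$
L_0\triangleq\max_{0\le j<k<2P}\ \frac{(|b_j-b_k|-4\bar v)_+}{2\big(\|r_j-r_k\|+3\sqrt n\,(k-j)\big)}.\tag{5}
$$

**Theorem 1 (Upper Bound).** *Let $n\ge2$. If $L<L_0$, the pair observer eliminates the false mode of (1) before time $2P$. Furthermore,*
$$L_0\le L^\star\le44\sqrt n\,P^{2/n}L_0.$$
*Thus the test $L<L_0$ has conservatism $44\sqrt nP^{2/n}$.*

*Proof.* Every drift satisfies $\|x_j-x_k\|\le\|r_j-r_k\|+\sqrt n|k-j|$. If $L<L_0$, a maximizing pair in (5) therefore satisfies (3). This proves the first claim and $L_0\le L^\star$.

For the other inequality, we choose a drift at random. Let

$$
\gamma_k\triangleq\Big(\min(k,P),\ \tfrac p{2\pi}\cos\tfrac{2\pi k}p,\ \tfrac p{2\pi}\sin\tfrac{2\pi k}p\Big),\qquad \xi_k\triangleq\Xi(\gamma_k-\gamma_0),
$$

where $\Xi\in\mathbb R^{n\times3}$ has independent entries uniform on $[-\frac13,\frac13]$. This is a drift, because $|\Xi a|_\infty\le|a|_\infty$ and $|\gamma_{k+1}-\gamma_k|_\infty\le1$. The sequence $(x_k,b_k)$ is $p$-periodic from time $P$ on. It thus suffices to verify (4) for $j<k<P+p$, and there are fewer than $2P^2$ such pairs.

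Fix one, and put $\tau\triangleq|\gamma_j-\gamma_k|_\infty$. There are times $j',k'<2P$ with the same values of $(r,b)$ as $j,k$, respectively, and with $|j'-k'|\le3\tau$:

- If $j<\ell$, take $j'=j$. Take $k'=k$ if $k<P$, and $k'=k-p$ otherwise. The first coordinate of $\gamma$ gives $|j'-k'|\le\tau$.
- If $j\ge\ell$, let $\delta$ be the distance from $k-j$ to $p\mathbb Z$. Choose representatives in $[\ell,\ell+2p)$ at distance $\delta$. The last two coordinates give $\sqrt2\tau\ge\frac p\pi\sin\frac{\pi\delta}p\ge\frac{2\delta}\pi$, so $\delta\le3\tau$.

By (5) and $\|\xi_j-\xi_k\|\le\sqrt n\tau$,

$$
|b_j-b_k|\le4\bar v+2L_0\big(\|x_j-x_k\|+10\sqrt n\,\tau\big).\tag{6}
$$

If $\tau>0$, the coordinates of $x_j-x_k$ are independent and have densities at most $3/(2\tau)$. With $g\triangleq3(2P^2)^{1/n}$, we obtain

$$\Pr\big(|x_j-x_k|_\infty<\tau/g\big)\le(3/g)^n=\frac1{2P^2}.$$

By the union bound, some $\Xi$ satisfies $\tau\le g\|x_j-x_k\|$ for every pair. Then (6) gives (4) with $L=(1+10\sqrt n\,g)L_0\le44\sqrt nP^{2/n}L_0$, and Lemma 1(ii) applies. ∎

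## V. Limits of Mode-Detectability Tests

In Sections V-A to V-D, $n\ge2$. We first express a tiling as a walk constrained through differences of its positions. We then make the drift perform this walk, and finally enlarge the resulting gap to order $P^{2/n}$.

### A. From Tilings to Walks

Define the *phase* of an index $t$ by $\psi_0=0$ and, for $t\ge1$, by $\psi_t\in\{1,2,3,4\}$ with $\psi_t\equiv t\pmod 4$.

**Definition 4 (Exact and Rough Walks).** Let $D\ge1$ be an integer, and let $A(\psi,\psi')\subseteq\mathbb Z^2$ be given for each ordered pair of phases.

- An *exact walk* is an infinite sequence $z_t\in\mathbb Z^2$ with $z_0=0$, $|z_{t+1}-z_t|_1\le D$, and $z_t-z_s\in A(\psi_s,\psi_t)$ for all $s,t$.
- A *rough walk* is a finite sequence $z_0,z_1,\ldots\in\mathbb R^n$ with $|z_{t+1}-z_t|_\infty\le D+\frac12$ and the following property. Whenever $|z_t-z_s|_\infty\le4D$, this difference is within $\frac15$ of $A(\psi_s,\psi_t)$ in the maximum norm.

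A rough walk need not stay near any fixed lattice, since only its short differences are constrained.

**Lemma 2 (Walks Check Tilings).** *From $\mathcal T$ one can compute $D$ and membership algorithms for sets $A(\psi,\psi')$ such that:*

*(i) if $\mathcal T$ tiles $\mathbb Z^2$, an exact walk exists;*

*(ii) otherwise, the lengths of rough walks are bounded.*

*Proof.* **The path.** Enumerate cells $c_0,c_1,\ldots\in\mathbb Z^2$ row by row. Row $i\ge0$ consists of $i+2$ consecutive cells at height $i$, traversed with *heading* $(-1)^ie_1$. Row $0$ begins at the origin, and each later row begins directly above the end of the preceding row. The visited region contains arbitrarily large squares, and the coordinate sum of $c_t$ has the parity of $t$.

Mark the two cells of row $0$ *start* and *last*. In row $i\ge1$, the marks are *first*, then $i-1$ times *middle*, then *penultimate*, then *last*. A penultimate cell lies above the beginning of the preceding row. A last cell has no cell beneath it.

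**Letters.** A *letter* consists of a tile, a heading $\pm e_1$ and a mark. Number the letters $1,\dots,S$. Let $\operatorname{dir}(\sigma)$ be $e_2$ if $\sigma$ is marked last, and its heading otherwise.

For $\delta\in\{\pm e_1,\pm e_2\}$, call $(\sigma,\sigma',\delta)$ *permitted* if the following hold.

- (a) The tiles match when $\sigma'$ is placed at displacement $\delta$ from $\sigma$.
- (b) If $\delta=\operatorname{dir}(\sigma)$, the heading reverses exactly when $\sigma$ is last. In this case, last is followed by first, start or penultimate is followed by last, and first or middle is followed by middle or penultimate.
- (c) If $\delta=e_2$ and $\sigma'$ is middle or penultimate, then $\sigma'$ is penultimate exactly when $\sigma$ is start or first.

**Allowed differences.** Cell $c_t$ will be represented by a *center* $z_{2t}$ and a *marker* $z_{2t+1}$. Thus $0,2,4$ are center phases and $1,3$ are marker phases. Assign parity $0$ to phases $0,1,4$ and parity $1$ to phases $2,3$, so that both representatives of $c_t$ have the parity of $t$. Put

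$$D\triangleq4S,\qquad\kappa_0(\sigma)\triangleq3S\operatorname{dir}(\sigma)+\sigma e_1,\qquad\kappa_1(\sigma)\triangleq3S\operatorname{dir}(\sigma)+\sigma e_2.$$

Subscripts of $\kappa$ are read modulo $2$. For phases $\psi,\psi'$ with parities $\beta,\beta'$, define $A(\psi,\psi')\subseteq\mathbb Z^2$ as follows.

- (R1) For two center phases, it consists of the vectors $6S\delta$ with $\delta\in\mathbb Z^2$ and $\delta_1+\delta_2\equiv\beta+\beta'\pmod2$.
- (R2) For a center phase $\psi$ and a marker phase $\psi'$ with $\beta=\beta'$, it consists of the codes $\kappa_\beta(\sigma)$ and all vectors of maximum norm greater than $D$. If $\psi=0$, only codes of start letters with heading $e_1$ are included.
- (R3) For two marker phases with $\beta\ne\beta'$, it consists of all vectors except $6S\delta+\kappa_{\beta'}(\sigma')-\kappa_\beta(\sigma)$, where $\delta$ is a unit vector and $(\sigma,\sigma',\delta)$ is not permitted.

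In all other cases, $A(\psi,\psi')=\mathbb Z^2$.

**Proof of (i).** Given a tiling, let $\sigma_t$ record the tile, heading and mark of $c_t$. All adjacent pairs are then permitted. Set

$$z_{2t}=6Sc_t,\qquad z_{2t+1}=6Sc_t+\kappa_t(\sigma_t).$$

The step bound and (R1) are immediate. Rule (R2) holds for a center and its own marker. If $s\ne t$ have equal parity, then $c_t-c_s$ is nonzero with even coordinate sum. Hence $|2(c_t-c_s)+\operatorname{dir}(\sigma_t)|_\infty\ge2$, and $|z_{2t+1}-z_{2s}|_\infty\ge5S>D$. This proves (R2).

For $\beta\neq\beta'$, reducing $6S\delta+\kappa_{\beta'}(\sigma')-\kappa_\beta(\sigma)$ modulo $3S$ determines $\sigma$ and $\sigma'$, after which the vector determines $\delta$. Such representations are therefore unique, and (R3) follows.

**Proof of (ii).** Consider a rough walk, restricting to cells whose center and marker are both present. Write $z\approx a$ if $|z-a|_\infty\le\frac15$. We use the following rounding rule:

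> If $z_t-z_s$ is within $\frac35$ of $a\in\mathbb Z^2$ and $|a|_\infty\le14S$, then $a\in A(\psi_s,\psi_t)$ and $z_t-z_s\approx a$.

Indeed, the difference has norm at most $4D$, so it is within $\frac15$ of an allowed integer vector. That vector is within $\frac45$ of $a$ and hence equals $a$.

By the step bound and (R2), $z_{2t+1}-z_{2t}\approx\kappa_t(\sigma_t)$ for a unique letter $\sigma_t$. Moreover, $\sigma_0$ is a start letter with heading $e_1$. By (R1), $z_{2t+2}-z_{2t}\approx6S\delta$ for some $\delta\ne0$. The integer vector $6S\delta-\kappa_t(\sigma_t)$ has maximum norm at most $D+\frac9{10}$, hence at most $D$. It follows that $3S|2\delta-\operatorname{dir}(\sigma_t)|_\infty\le5S$. Since $\delta\neq0$, this forces

$$z_{2t+2}-z_{2t}\approx6S\operatorname{dir}(\sigma_t).\tag{7}$$

Call adjacent cells $c_s,c_t$ *linked* if $z_{2t}-z_{2s}\approx6S(c_t-c_s)$. For linked cells, $z_{2t+1}-z_{2s+1}$ is within $\frac35$ of $6S(c_t-c_s)+\kappa_t(\sigma_t)-\kappa_s(\sigma_s)$. The rounding rule and (R3) then show that $(\sigma_s,\sigma_t,c_t-c_s)$ is permitted.

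We prove by induction that $\sigma_t$ has the heading and mark of $c_t$, and that $c_t$ is linked to all its earlier neighbors. This holds for $t=0$. Assume it up to $t$. By (7), $c_t$ and $c_{t+1}$ are linked. If $c_{t+1}$ is first or last, it has no other earlier neighbor, and (b) gives $\sigma_{t+1}$ the correct heading and mark.

Otherwise, $c_t$ lies above some $c_s$, and the only other earlier neighbor of $c_{t+1}$ is the cell $c_{s-1}$ beneath it. Add the three links along $c_{s-1},c_s,c_t,c_{t+1}$ and apply the rounding rule. This links $c_{s-1}$ to $c_{t+1}$. Rules (b) and (c) now give the correct heading and mark, completing the induction.

By (a), the letters tile the visited cells. Arbitrarily long rough walks would thus tile arbitrarily large squares, and hence $\mathbb Z^2$. ∎

### B. From Walks to Drifts

An instance is *binary* if $b_k\in\{0,8\}$. Call time $k$ and its state *red* if $b_k=8$, and *blue* otherwise. Distances in this subsection and the next are in the maximum norm.

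**Definition 5 (Separable and Colliding Instances).** A binary instance is *$R$-separable* if some drift keeps every red state at distance at least $R$ from every blue state. It is *$R$-colliding* if there is a $K$ such that every drift has a red and a blue state, at times at most $K$, within distance $R$.

**Lemma 3 (Constant Gap).** *From $\mathcal T$ one can compute a binary instance and an integer $\rho\ge1$ such that the instance is $27\rho$-separable if $\mathcal T$ tiles $\mathbb Z^2$, and $\rho$-colliding otherwise.*

*Proof.* Take $D$ and $A$ from Lemma 2. Let $\eta=\frac1{50}$, $\varepsilon=\frac1{5000}$ and $\alpha_\psi=\frac{\psi+1}{12}$. For each phase $\psi$, define:

- two *pins*, $\alpha_\psi e_1$ and $\alpha_\psi e_2$;
- the *holes* $O_\psi\triangleq\bigcup_{\psi'}\big(A(\psi,\psi')+\{\alpha_{\psi'}e_1,\alpha_{\psi'}e_2\}\big)$;
- the *screen*, consisting of the points of $\varepsilon\mathbb Z^n\cap[-4D-1,4D+1]^n$ at distance at least $\eta$ from $O_\psi$.

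The screens are finite and computable. List the pins and screen points of each phase, repeating a pin if needed so that all five lists have the same length $Q$. Set $\Lambda\triangleq Q/\varepsilon$ and $\rho\triangleq3Q$.

The instance consists of rounds $t=0,1,\dots$, each of $Q+\Lambda D$ steps. In the first $Q$ steps of round $t$, the reference runs through $\Lambda$ times the list of phase $\psi_t$, with pins red and screen points blue. The remaining steps are blue and have reference $\Lambda(e_1+e_2)/2$. The transient is one round and the period is four rounds.

**Suppose that $\mathcal T$ tiles $\mathbb Z^2$.** Let $z$ be an exact walk. Hold the drift at $\Lambda z_t$ during the first $Q$ steps of round $t$. In the remaining steps, move it to $\Lambda z_{t+1}$ along edges of the grid $\Lambda\mathbb Z^2$. This is possible because $|z_{t+1}-z_t|_1\le D$.

For every $s$, every red state belongs to $\Lambda(z_s+O_{\psi_s})$. It is therefore at distance at least $\Lambda\eta=100Q$ from the screen states of round $s$. After division by $\Lambda$, each remaining blue state has one of its first two coordinates in $\frac12+\mathbb Z$. For a red state, both lie in $[0,\frac5{12}]+\mathbb Z$. These states are at least $\Lambda/12$ apart. Both bounds exceed $27\rho=81Q$.

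**Suppose that $\mathcal T$ does not tile $\mathbb Z^2$.** Consider a drift whose red and blue states in rounds $0,\dots,J$ are all more than $\rho$ apart. Let $\Lambda z_t$ be its value at the start of round $t$. We show that $z_0,\dots,z_J$ is a rough walk, which bounds $J$ by Lemma 2.

The steps have norm at most $D+\varepsilon$. Let $|z_t-z_s|_\infty\le4D$ and $\alpha=\alpha_{\psi_t}$. For $i=1,2$, the point $z_t-z_s+\alpha e_i$ is within $\varepsilon$ of a point of $\varepsilon\mathbb Z^n\cap[-4D-1,4D+1]^n$. If that grid point were in the screen of $\psi_s$, a red and a blue state would be within $\Lambda\varepsilon+2Q=\rho$. Hence $z_t-z_s+\alpha e_i$ is within $\eta+\varepsilon<\frac1{24}$ of a hole $o_i\in O_{\psi_s}$.

The vectors $o_1-o_2$ and $\alpha(e_1-e_2)$ lie in $\frac1{12}\mathbb Z^2$ and differ by less than $\frac1{12}$, so they are equal. Each hole has exactly one non-integer coordinate, with fractional part in $[\frac1{12},\frac5{12}]$. The equality forces this to be the first coordinate of $o_1$ and the second coordinate of $o_2$, both with fractional part $\alpha$. Since $\alpha$ identifies the phase, $o_1\in A(\psi_s,\psi_t)+\alpha e_1$. Thus $z_t-z_s$ is within $\frac1{24}$ of $A(\psi_s,\psi_t)$, as required. ∎

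### C. Gap Amplification

We now replace each time step by a block. In the first two coordinates, nearby red and blue blocks are forced to cross. In the other coordinates, the red block scans a coarse grid and the blue block scans a fine grid. Each scan is short enough that the drift changes little during it.

**Lemma 4 (Amplification).** *Given a binary instance of length $P_0$ and integers $\rho,m\ge1$, one can compute a binary instance of length $m^nP_0$ such that:*

*(i) if the original is $27\rho$-separable, the new one is $\rho m^n$-separable;*

*(ii) if the original is $\rho$-colliding, the new one is $14\rho m^{n-2}$-colliding.*

*Proof.* Put $N=m^n$, $h=m^{n-2}$ and $\lambda=4(\rho+2)$. Fix a bijection $\iota:\{0,\dots,m-1\}^{n-2}\to\{0,\dots,h-1\}$. For $n=2$, its domain contains only the empty tuple.

Replace time $k$ by the $N$ times $kN+ah+\iota(i)$, where $0\le a<m^2$, all with the color of $k$. At these times the new reference is

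$$
\begin{cases}
Nr_k+\lambda h\,(a,0,mi)-\frac{\lambda N}2\mathbf 1,&k\text{ red},\\[2pt]
Nr_k-\lambda h\,(0,a,i),&k\text{ blue}.
\end{cases}\tag{8}
$$

(i) Given a separating drift $\xi$, put $\xi'_{kN}=N\xi_k$ and interpolate linearly. This is a drift, and every new state in block $k$ is within $(\lambda+1)N$ of $Nx_k$. The new separation is at least $(27\rho-2\lambda-2)N=(19\rho-18)N\ge\rho N$.

(ii) Let $\xi'$ be any drift, extended to real times by linear interpolation. Then $\xi_k\triangleq\xi'(kN)/N$ is also a drift. There are therefore a red time $j$ and a blue time $k$ of the original instance, bounded independently of $\xi'$, with $|r_j+\xi_j-r_k-\xi_k|_\infty\le\rho$.

For real $(a,a')\in[0,m^2]^2$, define

$$
\Delta(a,a')\triangleq N(r_j-r_k)+\xi'(jN+ah)-\xi'(kN+a'h),\qquad
\Phi\triangleq\frac{m^2}2\mathbf 1-\frac{\Delta}{\lambda h}.
$$

Since $|\Delta|_\infty\le(\rho+2)N=\lambda N/4$, the continuous map $\Phi$ takes values in $[m^2/4,3m^2/4]^n$. By Brouwer's theorem, $(\Phi_1,\Phi_2)$ has a fixed point $(a_*,a'_*)$. Let $\zeta=\Phi(a_*,a_*')$, and write its coordinatewise floor as

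$$\lfloor\zeta\rfloor=(a,a',mi+i'),\qquad i,i'\in\{0,\dots,m-1\}^{n-2}.$$

The red time $jN+ah+\iota(i)$ is within $h$ of $jN+a_*h$. Likewise, the blue time $kN+a'h+\iota(i')$ is within $h$ of $kN+a'_*h$. By (8), the difference of their states is within $2h$ of

$$\lambda h\lfloor\zeta\rfloor-\tfrac{\lambda N}2\mathbf 1+\Delta(a_*,a'_*)=\lambda h(\lfloor\zeta\rfloor-\zeta).$$

Their distance is thus at most $(\lambda+2)h\le14\rho h$. ∎

### B. Optimality of the Closed-Form Test

We can now state the main result.

**Theorem 2 (Lower Bound).** *Fix $n\ge2$ and a rational $\bar v\in[0,1]$ in (1). Let $\varphi$ be a computable function with positive integer values and $\liminf_{P\to\infty}\varphi(P)/P^{2/n}=0$. Then, even for binary instances:*

*(i) No test has conservatism $\varphi$.*

*(ii) No total computable function $K$ of the instance and of a rational $L>0$ has the property that (1) is $K$-detectable whenever $\varphi(P)L<L^\star$.*

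*Proof.* (i) Given $\mathcal T$, apply Lemma 3 to obtain $\rho$ and an instance of length $P_0$. For $P\ge P_0$, let $m=\lfloor(P/P_0)^{1/n}\rfloor$, so that $m^2\ge\frac14(P/P_0)^{2/n}$. Search for a $P$ with

$$m^2>36\sqrt n\,\varphi(P).$$

The search terminates by the assumption on $\varphi$. Apply Lemma 4 with this $m$. Increase the declared transient, leaving the signals unchanged, so that the length is exactly $P$. Put

$$L_-\triangleq\frac4{\rho m^n},\qquad L_+\triangleq\frac1{9\sqrt n\,\rho m^{n-2}}=\frac{m^2}{36\sqrt n}L_->\varphi(P)L_-.$$

If $\mathcal T$ tiles $\mathbb Z^2$, the instance is $\rho m^n$-separable. A separating drift satisfies (4) with $L=L_-$, so the system is not mode-detectable at $L_-$.

Otherwise, the instance is $14\rho m^{n-2}$-colliding. For a colliding pair and $L=L_+$, the right side of (3) is at most

$$4+32\sqrt n\,\rho m^{n-2}L_+<8.$$

The pair observer therefore succeeds in uniformly bounded time, and $L^\star\ge L_+>\varphi(P)L_-$.

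A test with conservatism $\varphi$, run on this instance with $L=L_-$, would accept exactly when $\mathcal T$ does not tile $\mathbb Z^2$. This contradicts Proposition 1.

(ii) The system is $K$-detectable if and only if the two modes cannot produce the same outputs at times $0,\dots,K$. Necessity follows from soundness. For sufficiency, use the observer that retains exactly the modes consistent with the outputs so far.

By Proposition 2, the existence of a policy for a finite run is equivalent to the inequalities $(d_j-d_k)^2\le L^2\|x_j-x_k\|^2$. Thus $K$-detectability for a given $K$ is decidable by Proposition 3. Computing the supposed bound $K$ and deciding $K$-detectability would give a test with conservatism $\varphi$, contradicting (i). ∎

Taking $\varphi=1$ shows that mode-detectability of (1) is undecidable. The reduction proves the same for success of the pair observer alone, since at $L_-$ either that observer succeeds or no sound observer does.

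The difficulty comes from the policy. If $d_k$ were instead an arbitrary signal with $|d_k|\le\bar d$, the system would be mode-detectable exactly when $\max_k|b_k|>2(\bar d+\bar v)$.

### C. The Scalar Case

Theorem 2 does not extend to $n=1$. The argument parallels the decidability of snake problems on the line [13].

**Theorem 3 (Exact Scalar Test).** *For $n=1$ and $\bar v=0$, mode-detectability of (1) is decidable from the instance and a rational $L>0$.*

*Proof.* Condition (4) reads $|x_j-x_k|\ge\theta_{jk}\triangleq|b_j-b_k|/(2L)$. Choose a positive integer $G$ such that all $r_k$ and $\theta_{jk}$ lie in $G^{-1}\mathbb Z$. Rounding down to this lattice preserves every inequality $a-a'\ge c$ with $c\in G^{-1}\mathbb Z$. It therefore preserves both the drift constraints and (4), on any time interval.

If an infinite lattice drift satisfies (4), Lemma 1(ii) rules out mode-detectability. Otherwise, König's lemma gives a time by which every lattice drift violates (4). The same then holds for every real drift, and Lemma 1(i) gives mode-detectability.

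An infinite lattice drift satisfying (4) exists if and only if there are sets $E_0,\dots,E_{P-1}\subseteq G^{-1}\mathbb Z$, with $E_P\triangleq E_\ell$, such that:

- $0\in E_0$;
- each point of $E_i$ is within $1$ of a point of $E_{i+1}$, for $i<P$;
- $|r_i+a-r_{i'}-a'|\ge\theta_{ii'}$ for all $i,i'<P$, $a\in E_i$ and $a'\in E_{i'}$.

In one direction, collect the drift values at the times corresponding to each index. In the other, start from $0$ and repeatedly choose a successor.

Label each lattice point $a$ by the set $\{i<P:a\in E_i\}$. The last two conditions can be checked on windows of a computable fixed length. Form the finite directed graph of admissible windows, with an edge when one window overlaps the next after a shift by one lattice point. The sets exist exactly when a bi-infinite path passes through a window whose central label contains $0$. This holds exactly when some such window is reachable from a cycle and can reach a cycle, which is decidable. ∎

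## VI. Illustrative Example

A planar example shows how the factor $P$ arises. Take $n=2$ and $\bar v=0$. The instance with $r_k=0$ and alternating colors is $1$-colliding. Applying Lemma 4 with $\rho=1$ gives an instance of length $P=2N$, where $N=m^2$. Its reference alternately traverses the red segment $(12a-6N,-6N)$ and the blue segment $(0,-12a)$, for $0\le a<N$.

Every drift produces a red and a blue state within Euclidean distance $14\sqrt2$. Lemma 1 gives $L^\star\ge8/(28\sqrt2)>\frac15$.

On the other hand, red reference point $a$ is at distance at least $12|a-N/2|$ from every blue reference point. Its time is at least $N/2-|a-N/2|$ steps from every blue time. Hence (5) gives $L_0\le2/N$, and $L^\star/L_0\ge P/20$.

The closed-form test misses this crossing because the noise can move it to a different pair of samples. A better test could recognize this example, but Theorem 2 shows that no test can guarantee a computable improvement in order on all instances.

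## VII. Conclusion

For a two-mode integrator on $\mathbb R^n$, $n\ge2$, with eventually periodic known signals and an unknown Lipschitz sensor attack, the best computable guarantee on the conservatism of a mode-detectability test is $\Theta(P^{2/n})$. A closed-form pair test attains it and certifies detection within $2P$ steps. Any computable guarantee of smaller order would decide the domino problem. In particular, the class of plants in [1] admits no decidable condition for mode-detectability that is sufficient and also necessary up to a constant factor in $L$. The corresponding question for a prescribed bounded state space is not settled here.
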